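# Keeping the Detail that Quantization Discards: Perfect Privacy for Independent Features at Square-Root Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user wishes to release $n$ features that are correlated with a private attribute taking $m$ values. The prior is known, the privacy mapping sees only the features, and distortion is the expected number of features changed. The quantization method of Salamatian et al. releases a cluster center, and so pays the cluster radius, which can be linear in $n$. We ask how much of this cost privacy itself requires, and make three contributions. First, if the features are independent, every attribute can be hidden perfectly at distortion $\sqrt{2mn}$, however it depends on them. This follows from a bound that holds for all finite priors and all metrics. Second, if the features are independent within clusters, the radius can be replaced by $\sqrt{2mn}$ with no increase in leakage. For a mixture of $k$ product distributions, a class-level program gives the optimal distortion at every leakage level to within $\sqrt{2mn}+\sqrt{2kn\ln(9n)}$. Third, for uniform bits and $2\le m\le n$, the order $\sqrt{mn}$ is optimal. In this case the worst-case leakage at distortion $\Delta\in[\sqrt n,\sqrt{mn/2}]$ is $\ln(mn/\Delta^2)$, up to a doubly logarithmic term. The results bound optimal values and do not give polynomial-time algorithms.

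## I. Introduction

Ratings, purchases and browsing histories are released because they enable useful services. They also reveal attributes, such as political affiliation, that their owner never meant to share. In the framework of [2], the user distorts her data before releasing it, using a mapping that minimizes leakage under a distortion constraint.

Salamatian et al. [1] made this framework usable on large alphabets. They cluster the data, optimize a mapping between cluster centers, and release a center. Their Theorem 2 shows that the leakage equals that of the small program, while the distortion grows by at most the cluster radius $r$. On their 50 binarized TV ratings, quantization changes about 12% of the ratings, and perfect privacy then costs only 3% more.

Most of the distortion is therefore spent on discarding the user's position inside her cluster. That position cannot simply be put back, since it may reveal the attribute in ways that the small program never sees. This raises a natural question: *how much distortion is needed to hide whatever is left inside a cluster?*

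Our first contribution answers this question for a single cluster. For $n$ independent features and any attribute with $m$ values, some mapping changes at most $\sqrt{2mn}$ features on average and leaks nothing. Its output even has the same distribution as its input. More generally, for any finite prior and any metric, hiding an *unobserved* attribute with $m$ values costs at most twice as much as hiding the worst *observed* attribute that carries $m$ nats about the data, with the data distribution preserved in both cases.

Our second contribution extends the quantization theorem of [1] from point centers to centers that are product distributions. When features are independent within clusters, the additive term $r$ becomes $\sqrt{2mn}$. For mixtures of product distributions we also prove a converse: no mapping does much better than one designed at the level of classes and posteriors.

Our third contribution concerns optimality. For uniform bits and $2\le m\le n+1$, some attribute needs distortion $\sqrt{mn}/7$. A mapping that saw the attribute would never need more than $\sqrt{(n/2)\ln m}$. For $m\le n$ we also determine the worst-case leakage at budgets between $\sqrt n$ and $\sqrt{mn/2}$, up to a doubly logarithmic term.

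Section II states the problem, and Section III proves the main bound. Section IV treats clustered data, and Section V gives the lower bounds. Related work is discussed in Section VI, and Section VII concludes.

## II. Problem Statement

### A. Notations

All alphabets are finite, and information is measured in nats. We write $D(\cdot\|\cdot)$ for relative entropy and $\mathrm{TV}$ for total variation distance. For a metric $d$ on $\mathcal B$, let $W(\mu,\nu)$ be the minimum of $\mathbb E\,d(X,Y)$ over couplings of $\mu$ and $\nu$. This is a metric on distributions.

In the *Hamming setting*, $\mathcal B=\mathcal B_1\times\dots\times\mathcal B_n$ and $d$ counts the coordinates that differ. Marton's inequality [3] states that in this setting, for every product distribution $\gamma$ and every distribution $\nu$,

$$W(\nu,\gamma)\le\sqrt{\tfrac n2\,D(\nu\|\gamma)}.\tag{1}$$

### B. Threat Model

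The private attribute $A$ takes at most $m$ values. The data $B\in\mathcal B$ is linked to $A$ by a prior $p_{A,B}$, known to both the user and the adversary. The user releases $\hat B\in\mathcal B$, drawn from a mapping $p_{\hat B|B}$. The mapping does not see $A$, so $A\to B\to\hat B$ is a Markov chain. The leakage is $I(A;\hat B)$, and *perfect privacy* means that it is zero.

### C. Privacy-Accuracy Framework

The least distortion compatible with leakage $L\ge0$ is

$$\Delta^*(L)=\min\{\mathbb E\,d(B,\hat B): I(A;\hat B)\le L\}.$$

We compare it with an easier problem. Suppose the mapping observes the attribute $Z$ that it has to hide, and the output must keep the law $\mu$ of $B$. Then it is optimal to transport each conditional law $\mu_z$ to $\mu$. Over attributes with $I(Z;B)\le h$, the worst cost is

$$\omega_\mu(h)=\sup\Big\{\sum_z w_zW(\mu_z,\mu):\ \sum_z w_z\mu_z=\mu,\ \ \sum_z w_zD(\mu_z\|\mu)\le h\Big\},$$

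where the supremum is over finite mixtures. By (1) and Jensen's inequality, every product distribution $\gamma$ in the Hamming setting satisfies

$$\omega_\gamma(h)\le\sqrt{nh/2}.\tag{2}$$

### D. Challenges

**Unobserved attribute.** When $A$ is a noisy function of $B$, a single mapping must send all the laws $p_{B|A=a}$ to one common law. Marton's inequality supplies a different mapping for each $a$. Rounding the posterior $p_{A|B}$ and hiding the rounded value does not solve the problem, since the rounding error still leaks.

**Large data.** Releasing a center is expensive in high dimension. Let $B$ consist of $n$ uniform bits. Each variable $n/2-d(B,c)$ is sub-Gaussian with variance parameter $n/4$. Hence any mapping with $K$ possible outputs has distortion at least $n/2-\sqrt{(n/2)\ln K}$. This is $(\tfrac12-o(1))n$ whenever $\ln K=o(n)$.

## III. Privacy in the Face of an Unobserved Attribute

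**Theorem 1.** *Let $d$ be a metric on $\mathcal B$, and let $p_{A,B}$ be any prior in which $A$ takes at most $m$ values. There is a mapping $p_{\hat B|B}$ with*

$$I(A;\hat B)=0,\qquad p_{\hat B}=p_B,\qquad \mathbb E\,d(B,\hat B)\le2\,\omega_{p_B}(m).$$

*In particular, in the Hamming setting with independent features, $\Delta^*(0)\le\sqrt{2mn}$.*

The proof uses the Yao–Yao partition theorem [4], in the form of [5, Theorem 3 and Proposition 4]:

> Let a probability measure on $\mathbb R^s$ give zero mass to every hyperplane. Then there are a point $\xi$ and $2^s$ cones, each of mass $2^{-s}$, such that every closed half-space containing $\xi$ contains one of the cones.

We first record a discrete version.

**Lemma 1.** *Let $\alpha$ be a distribution on $\mathcal B$, and let $F:\mathcal B\to\mathbb R^s$. There are a point $\xi\in\mathbb R^s$ and sets $S_1,\dots,S_{2^s}\subseteq\mathcal B$, with $\alpha(S_j)\ge2^{-s}$, that have the following property. For every $\lambda\in\mathbb R^s$, some index $j$ satisfies $\langle\lambda,F(x)-\xi\rangle\ge0$ for all $x\in S_j$.*

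*Proof.* Let $X\sim\alpha$, and let $U$ be independent and uniform on the unit ball. Apply the partition theorem to the law of $F(X)+\varepsilon U$, and call the center $\xi^\varepsilon$. Let $S_j^\varepsilon$ be the set of $x$ for which the closed $\varepsilon$-ball around $F(x)$ meets the $j$-th cone. Then $\alpha(S_j^\varepsilon)\ge2^{-s}$. Moreover, for each $\lambda$ there is a $j$ with

$$\langle\lambda,F(x)-\xi^\varepsilon\rangle\ge-\varepsilon\|\lambda\|\qquad\text{for all }x\in S_j^\varepsilon.$$

Taking $\lambda=\xi^\varepsilon$ gives $\|\xi^\varepsilon\|\le\max_x\|F(x)\|+\varepsilon$. Hence, along some sequence $\varepsilon\to0$, the centers converge and the sets $S_j^\varepsilon$ are constant. For each fixed $\lambda$, one index $j$ works infinitely often, and we pass to the limit. ∎

The next lemma is the main step. It splits two copies of $\mu$ into matched pieces that carry little information, in such a way that a given bilinear form is nonnegative on average *however the matched pieces are coupled*.

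**Lemma 2.** *Let $\mu$ be a distribution on $\mathcal B$, and let $F,\Lambda:\mathcal B\to\mathbb R^s$ with $\mathbb E_\mu F=0$. There are finitely many weights $w_z>0$ and distributions $\mu_z,\nu_z$ such that:*

1. *$\sum_z w_z\mu_z=\sum_z w_z\nu_z=\mu$;*
2. *$\sum_z w_zD(\mu_z\|\mu)\le s\ln2+1$ and $\sum_z w_zD(\nu_z\|\mu)\le s\ln2$;*
3. *for every choice of couplings $\pi_z$ of $\mu_z$ and $\nu_z$,*

$$\sum_z w_z\,\mathbb E_{\pi_z}\langle F(X),\Lambda(Y)\rangle\ge0.$$

*Proof.* Given item 1 and $\mathbb E_\mu F=0$, adding a constant vector to $\Lambda$ does not change the sum in item 3. We may therefore assume $\mathbb E_\mu\Lambda=0$.

We use up the first copy of $\mu$ in rounds, starting from $\rho_1=\mu$. In round $t$, the remainder is a measure $0\le\rho_t\le\mu$ of mass $u_t>0$. Apply Lemma 1 to $\alpha_t=\rho_t/u_t$, obtaining $\xi_t$ and sets $S_{t,j}$. Assign each $y\in\mathcal B$ to an index $j$ that works for $\lambda=\Lambda(y)$. This partitions $\mathcal B$ into sets $T_{t,j}$ with

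$$\langle F(x),\Lambda(y)\rangle\ge\langle\xi_t,\Lambda(y)\rangle\qquad\text{on }S_{t,j}\times T_{t,j}.\tag{3}$$

Drop the indices with $\mu(T_{t,j})=0$, and put

$$\mu_{t,j}=\alpha_t(\cdot\mid S_{t,j}),\qquad\nu_{t,j}=\mu(\cdot\mid T_{t,j}),\qquad\sigma_t=\sum_j\mu(T_{t,j})\,\mu_{t,j}.$$

The distribution $\sigma_t$ is supported within the support of $\rho_t$. Let $e_t>0$ be the largest number with $e_t\sigma_t\le\rho_t$, and set $\rho_{t+1}=\rho_t-e_t\sigma_t$. The support shrinks strictly in each round, so the remainder reaches zero after finitely many rounds. We take $z=(t,j)$ and $w_{t,j}=e_t\,\mu(T_{t,j})$.

Item 1 holds because $\sum_te_t\sigma_t=\mu$, $\sum_te_t=1$, and $\sum_j\mu(T_{t,j})\nu_{t,j}=\mu$ in every round.

For item 2, note that $\mu_{t,j}\le2^s\mu/u_t$ pointwise and that $e_t=u_t-u_{t+1}$. Hence

$$\sum_zw_zD(\mu_z\|\mu)\le s\ln2+\sum_t(u_t-u_{t+1})\ln\frac1{u_t}\le s\ln2+\int_0^1\ln\frac1u\,du=s\ln2+1.$$

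Also, $\sum_j\mu(T_{t,j})D(\nu_{t,j}\|\mu)$ is the entropy of a partition with at most $2^s$ parts, so it is at most $s\ln2$.

Finally, by (3), the sum in item 3 is at least

$$\sum_te_t\sum_j\mu(T_{t,j})\,\langle\xi_t,\mathbb E_{\nu_{t,j}}\Lambda\rangle=\sum_te_t\langle\xi_t,\mathbb E_\mu\Lambda\rangle=0.\qquad∎$$

**Proof of Theorem 1.** If $m=1$, release $B$. Otherwise let $\mu=p_B$, $s=m-1$ and $\mathcal A=\{1,\dots,m\}$. On the support of $\mu$, define

$$F(x)=\big(p_{A|B}(a|x)-p_A(a)\big)_{a=1}^{s},$$

and let $F=0$ elsewhere. Then $\mathbb E_\mu F=0$.

A mapping with $p_{\hat B}=\mu$ corresponds to a coupling $\pi$ of $\mu$ with itself. By the Markov property, for $a\le s$,

$$p_{A,\hat B}(a,y)-p_A(a)\mu(y)=\sum_x\pi(x,y)F_a(x).$$

Thus the mapping is perfectly private exactly when $\sum_x\pi(x,y)F(x)=0$ for every $y$.

Minimizing distortion under these constraints is a linear program, which is feasible because $\mu\otimes\mu$ satisfies them. By duality, its value is

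$$\sup_{\Lambda:\mathcal B\to\mathbb R^s}\ \min_\pi\ \mathbb E_\pi\big[d(X,Y)-\langle F(X),\Lambda(Y)\rangle\big],\tag{4}$$

where $\pi$ now ranges over all couplings of $\mu$ with itself.

Fix $\Lambda$ and apply Lemma 2. Let $\pi_z$ be an optimal coupling of $\mu_z$ and $\nu_z$, and let $\pi=\sum_zw_z\pi_z$. By item 1, $\pi$ is admissible in (4). By item 3, its objective value is at most

$$\sum_zw_zW(\mu_z,\nu_z)\le\sum_zw_zW(\mu_z,\mu)+\sum_zw_zW(\nu_z,\mu)\le2\,\omega_\mu(m).$$

The last step uses item 2 and $(m-1)\ln2+1\le m$. The bound does not depend on $\Lambda$, which proves the first claim. The second follows from (2). ∎

The theorem needs no lower bound on any probability, and no condition on the strength of the correlation. Independence enters only through (2). If $p_B$ instead satisfies $W(\nu,p_B)\le\sqrt{\tau D(\nu\|p_B)}$ for all $\nu$, the bound becomes $2\sqrt{\tau m}$.

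## IV. Privacy for Clustered Data

We now work in the Hamming setting, with dependent features. Each cluster $c$ is represented by a product distribution $\gamma_c$ instead of a point. Algorithm 1 combines a cluster-level decision $V$ with the mapping of Theorem 1.

> **Algorithm 1: Quantized mapping that keeps the detail.**
>
> **Input:** data $B$; a rule for drawing labels $(C,V)$ from $B$; product distributions $\gamma_c$; distributions $\nu_v$ on $\mathcal B$.
>
> 1. Draw $(C,V)$.
> 2. Move $B$ to $B'$ by an optimal coupling of $p_{B|C,V}$ and $\gamma_C$.
> 3. Move $B'$ to $B''$ by the mapping of Theorem 1 for the prior $p_{A,B'|C,V}$.
> 4. Move $B''$ to $\hat B$ by an optimal coupling of $\gamma_C$ and $\nu_V$.
>
> **Output:** $\hat B$.

**Lemma 3.** *Algorithm 1 satisfies $I(A;\hat B)\le I(A;V)$ and*

$$\mathbb E\,d(B,\hat B)\le\mathbb E\,W(p_{B|C,V},\gamma_C)+2\,\mathbb E\,\omega_{\gamma_C}(m)+\mathbb E\,W(\gamma_C,\nu_V).$$

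*Proof.* Every step uses only $B$ and fresh randomness. Given $(C,V)$, the law of $B'$ is $\gamma_C$. By Theorem 1, $B''$ then has law $\gamma_C$ and is independent of $A$, given $(C,V)$. So the law of $\hat B$ given $(A,C,V)$ is $\nu_V$, and $A\to V\to\hat B$ is a Markov chain. The three distortion terms are the costs of steps 2–4. ∎

### A. Replacing the Cluster Radius

**Theorem 2.** *Let $C$ be any deterministic or randomized quantization of $B$. Attach a product distribution $\gamma_c$ to each cluster, and let $\bar r=\mathbb E\,W(p_{B|C},\gamma_C)$. Let $q_{\hat C|C}$ be a mapping between clusters with $\mathbb E\,W(\gamma_C,\gamma_{\hat C})\le\Delta$. Then some mapping $p_{\hat B|B}$ satisfies $I(A;\hat B)\le I(A;\hat C)$ and*

$$\mathbb E\,d(B,\hat B)\le\Delta+\bar r+2\,\mathbb E\,\omega_{\gamma_C}(m)\le\Delta+\bar r+\sqrt{2mn}.$$

*Proof.* Apply Lemma 3 with $V=\hat C$ and $\nu_{\hat c}=\gamma_{\hat c}$. Here $p_{B|C,V}=p_{B|C}$. The last inequality is (2). ∎

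If $\gamma_c$ is the point mass at the cluster center, then $\omega_{\gamma_c}=0$ and $\bar r\le r$. This recovers the bound $\Delta+r$ of [1].

If $\gamma_c$ is the product of the marginals in cluster $c$, then (1) gives

$$\bar r\le\sqrt{\tfrac n2\Big(\sum_iH(B_i|C)-H(B|C)\Big)}.$$

This vanishes when the features are independent within clusters, leaving $\Delta+\sqrt{2mn}$. For features in $\{0,1\}$, $W(\gamma_c,\gamma_{\hat c})$ is the $\ell_1$ distance between the two centroids. The mapping $q_{\hat C|C}$ can therefore be optimized by the same small convex program as in [1].

### B. Near-Optimality of Class-Level Design

Suppose now that $p_B=\sum_{c=1}^kp_C(c)\gamma_c$ is a mixture of $k$ product distributions. The attribute is still arbitrary. Draw the class $C$ from $B$ by Bayes' rule, and let $\eta=p_{A|B}(\cdot|B)$ be the posterior of the attribute.

For a distribution $w$ on the classes, define

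$$\beta(w)=\min_\nu\sum_cw_cW(\gamma_c,\nu)=\sum_{i=1}^n\min_{\nu_i}\sum_cw_c\,\mathrm{TV}(\gamma_{c,i},\nu_i).$$

The two expressions agree because $W(\gamma_c,\nu)$ is at least the sum of the marginal distances, with equality when $\nu$ is a product. The *class-level program* is

$$\Delta_{\rm cl}(L)=\inf\big\{\mathbb E\,\beta(p_{C|V}):I(A;V)\le L\big\},$$

where $V$ ranges over finite labels drawn from $(C,\eta)$. Its input has $k$ classes and $m-1$ real coordinates, whatever the value of $n$.

**Theorem 3.** *Let $p_B$ be a mixture of $k$ product distributions, and let $\delta=\sqrt{2kn\ln(9n)}$. For every attribute with at most $m$ values and every $L\ge0$,*

$$\Delta_{\rm cl}(L)-\delta\le\Delta^*(L)\le\Delta_{\rm cl}(L)+\delta+\sqrt{2mn}.$$

*Proof.* First, the value $\Delta_{\rm cl}(L)$ is unchanged if $V$ may be drawn from $(B,C)$. Indeed, redrawing $V$ from $p_{V|C,\eta}$ preserves the law of $(C,\eta,V)$. It therefore also preserves $p_{A,V}(a,v)=\mathbb E[\eta_a\mathbf 1\{V=v\}]$.

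Second, any such label can be coarsened. Let $M=k\lceil\sqrt n\rceil$, and define

$$\tilde V=\big(\lfloor M\,p_{C|V}(c|V)\rfloor\big)_{c=1}^k.$$

This is a function of $V$, so $I(A;\tilde V)\le I(A;V)$. It takes at most $\binom{M+k}{k}\le(9n)^k$ values. By (1) and Jensen's inequality,

$$\mathbb E\,W(p_{B|C,\tilde V},\gamma_C)\le\sqrt{\tfrac n2I(B;\tilde V|C)}\le\delta/2.\tag{5}$$

The distribution $p_{C|\tilde V}$ is an average of distributions $p_{C|V}$ from a single grid cell. Hence

$$n\,\mathrm{TV}(p_{C|V},p_{C|\tilde V})\le\frac{nk}{2M}\le\frac{\sqrt n}2\le\delta/2.\tag{6}$$

*Upper bound.* Let $V$ be feasible for the class-level program. Since $0\le W\le n$, the function $\beta$ is $n$-Lipschitz in total variation. So (6) gives

$$\mathbb E\,\beta(p_{C|\tilde V})\le\mathbb E\,\beta(p_{C|V})+\delta/2.$$

Run Algorithm 1 with labels $(C,\tilde V)$, and with each $\nu_v$ attaining $\beta(p_{C|\tilde V=v})$. Lemma 3, (2) and (5) give the claim.

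*Lower bound.* Take an optimal mapping for $\Delta^*(L)$, and draw $C$ and $\hat B$ independently given $B$. Coarsen the label $V=\hat B$ to $\tilde V$. By the triangle inequality,

$$\mathbb E\,\beta(p_{C|\tilde V})\le\mathbb E\,W(\gamma_C,p_{B|C,\tilde V})+\mathbb E\,W(p_{B|C,\tilde V},p_{\hat B|C,\tilde V})+\mathbb E\,W(p_{\hat B|C,\tilde V},p_{\hat B|\tilde V}).$$

The first term is at most $\delta/2$ by (5). The second is at most $\mathbb E\,d(B,\hat B)=\Delta^*(L)$. The third is at most

$$n\,\mathbb E\,\mathrm{TV}(p_{\hat B|C,\tilde V},p_{\hat B|\tilde V})=n\,\mathbb E\,\mathrm{TV}(p_{C|\hat B},p_{C|\tilde V})\le\delta/2.$$

The equality holds because both expectations equal $\frac12\sum_{c,\hat b,v}|p(c,\hat b,v)-p(v)p(c|v)p(\hat b|v)|$, and the inequality is (6). Since $I(A;\tilde V)\le L$, the lower bound follows. ∎

The leakage level is exactly the same on both sides, including at $L=0$. When $m+k\ln n=o(n)$, the class-level program determines the optimal *fraction* of changed features up to $o(1)$.

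## V. Worst-Case Priors

In this section $B$ is uniform on $\{-1,1\}^n$, and $d$ is the Hamming distance.

### A. Exchange Distortion

Let $L^*(\Delta)$ be the supremum, over attributes with at most $m$ values, of the least leakage achievable with distortion at most $\Delta$.

**Theorem 4.**

*(a) If $2\le m\le n+1$, some attribute with $m$ values has $I(A;B)\le\ln2$ and $\Delta^*(0)\ge\sqrt{mn}/7$.*

*(b) If $2\le m\le n$, $\Delta\ge\sqrt n$ and $\kappa:=mn/\Delta^2\ge2$, then*

$$\ln\kappa-3\ln\log_2(2\kappa)-6\ \le\ L^*(\Delta)\ \le\ \ln(5\kappa).$$

*Proof.* Both lower bounds use $N\le n$ disjoint blocks of features. Their common length $\ell$ is the largest odd integer not exceeding $n/N$, so $\ell\ge n/(3N)$. Let $S_i(b)$ be the sum over block $i$, and let $Z_i=\operatorname{sign}S_i(B)$. If $D_i$ features of block $i$ are changed, then

$$Z_iS_i(\hat B)\ge|S_i(B)|-2D_i.\tag{7}$$

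*(a)* Take $N=m-1$, and draw $J$ uniformly from $\{1,\dots,N\}$, independently of $B$. Let $A=J$ if $Z_J=1$, and $A=m$ otherwise. Then $I(A;B)\le I(J,Z_J;B)=\ln2$.

For $i\le N$ we have $p_{A|B}(i|B)=(1+Z_i)/(2N)$. Perfect privacy therefore forces $\mathbb E[Z_i|\hat B]=0$, so the left side of (7) has mean zero. Khintchine's inequality [6] gives $\mathbb E|S_i(B)|\ge\sqrt{\ell/2}$. Summing (7) over the blocks,

$$\mathbb E\,d(B,\hat B)\ge\frac N2\sqrt{\frac\ell2}\ge\sqrt{\frac{Nn}{24}}\ge\sqrt{\frac{mn}{48}}\ge\frac{\sqrt{mn}}7.$$

*(b), upper bound.* Let $g=\max\{1,\lfloor\Delta^2/(2n)\rfloor\}$, so that $g\ge\Delta^2/(4n)$. Split the values of $A$ into at most $g$ groups of size at most $\lceil m/g\rceil$, and let $G$ be the group containing $A$. We can hide $G$ perfectly within the budget: by Theorem 1 if $g\ge2$, and by releasing $B$ if $g=1$. Then

$$I(A;\hat B)=I(A;\hat B|G)\le\ln\lceil m/g\rceil\le\ln(5\kappa).$$

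*(b), lower bound.* Let $s\ge1$ be the largest integer with $s^32^s\le\kappa$, and let $t=\lfloor m2^{-s}\rfloor$. Since $m2^{-s}\ge s^3\Delta^2/n\ge1$, we have

$$t\ge s^3\Delta^2/(2n).\tag{8}$$

Take $N=ts\le m\le n$ blocks, arranged in $t$ rows of $s$ blocks each. Let $A$ consist of a uniformly random row index together with the $s$ signs in that row. It takes $t2^s\le m$ values. The row index is independent of $(B,\hat B)$, so

$$I(A;\hat B)\ge s\ln2-\frac1t\sum_{i=1}^NH(Z_i|\hat B).\tag{9}$$

We bound $H(Z_i|\hat B)$ by the log-loss of a logistic guess with slope $\theta>0$. The function $u\mapsto\ln(1+e^{-u})$ is decreasing, 1-Lipschitz, and at most $e^{-u}$. So (7) gives

$$H(Z_i|\hat B)\le\mathbb E\ln\big(1+e^{-\theta Z_iS_i(\hat B)}\big)\le\mathbb E\,e^{-\theta|S_i(B)|}+2\theta\,\mathbb E D_i.$$

The sum $S_i(B)$ is odd and takes each value with probability at most $1/\sqrt\ell$. The first term on the right is thus at most $1/(\sqrt\ell\sinh\theta)\le1/(\theta\sqrt\ell)$. Summing over $i$, optimizing $\theta$, and using (8),

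$$\frac1t\sum_iH(Z_i|\hat B)\le\frac1t\sqrt{\frac{8N\Delta}{\sqrt\ell}}\le\Big(\frac{192\,s^3\Delta^2}{nt}\Big)^{1/4}\le384^{1/4}<4.5.$$

Finally, $(s+1)^32^{s+1}>\kappa$ and $s+1\le\log_2(2\kappa)$. Hence $s\ln2>\ln\kappa-\ln2-3\ln\log_2(2\kappa)$. Substituting into (9) proves the claim. ∎

By (2), a mapping that observed the attribute of part (a) could hide it at distortion below $0.6\sqrt n$. Not observing it thus costs a factor of order $\sqrt m$. Part (a) also shows that the argument $m$ of $\omega$ in Theorem 1 cannot be replaced by $o(m)$.

### B. Erasure Distortion

The authors of [1] also consider mappings that erase features but never alter them. Theorem 1 has no counterpart for such mappings.

**Proposition 1.** *There is a balanced binary attribute for which every perfectly private erasure mapping erases at least $n/2$ features on average.*

*Proof.* Let $b^*$ be the all-ones vector, and set

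$$p_{A|B}(1|b)=\tfrac12+\tfrac12\big(\mathbf 1\{b=b^*\}-2^{-n}\big).$$

Perfect privacy forces $\mathbb P(B=b^*|\hat B)=2^{-n}>0$ for every output. So no output may display a $-1$, and every such feature must be erased. ∎

Exchanging $2\sqrt n$ features on average suffices for the same attribute. Its correlation with $B$ is very weak, so this separation concerns exact privacy only.

## VI. Related Work

### A. Privacy

The framework is due to Calmon and Fawaz [2], and the quantization method to Salamatian et al. [1]. The mismatched-prior problem of [1] was developed further by Diaz et al. [7]. We assume a known prior throughout.

Calmon, Makhdoumi and Médard [8] characterized when perfect privacy allows any utility. Rassouli and Gündüz [9] showed that the optimum is a linear program for several utility measures. These results describe the optimum for a given prior, whereas we bound it over all attributes.

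In algorithmic fairness, perfect privacy appears as demographic parity. With an observed attribute, the optimal regression function is given by a Wasserstein barycenter [10]. Divol and Gaucher [11] obtain a barycenter description for the unobserved case.

When the attribute is observed, or is a function of the data, the bound $\sqrt{(n/2)\ln m}$ is an immediate consequence of Marton's inequality [3]. We know of no earlier $o(n)$ bound for an arbitrary unobserved attribute.

### B. Transport and Partitions

Sending several measures to prescribed targets by one kernel is the simultaneous transport problem of Wang and Zhang [12], who prove existence and duality results. Multipliers like those in (4) also appear in vector quantile regression [13]. The duality step is standard, and our contribution is the bound on its value.

Alon et al. [14] used the Yao–Yao partition to find a large rectangle on which a bilinear form has constant sign. Lemma 2 builds on that idea. It additionally controls the sign of the average and preserves both marginals.

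The localization method [15], [16] is a continuous relative. It splits a log-concave measure into low-dimensional pieces while preserving prescribed integrals. It relies on convexity, which Theorem 1 does not need.

## VII. Conclusion

When features are independent within clusters, privacy does not require paying the cluster radius. Whatever an $m$-valued attribute leaks inside a cluster can be removed exactly by changing at most $\sqrt{2mn}$ features on average. For $m\le n+1$, this order cannot be improved.

The gain is asymptotic. For 50 features and a binary attribute, the bound is about 14 changes, which does not improve on the experimental figures in [1]. Also, step 3 of Algorithm 1 solves a linear program over the full alphabet. Finding an efficient mapping with the same guarantee remains open, as does the exact lower-order term in Theorem 4(b).
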